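\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\bar{x}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}}

\begin{document}

\title{The price of closing the computational gap with descending $\ell_0$ algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

Stojnic predicted that descending $\ell_0$ algorithms for sparse regression tolerate many more nonzero entries when these are Gaussian than when they are binary. We ask how far the magnitudes of the signal alone can move the descending phase transition. For an iid Gaussian $m\times n$ matrix and a $k$-sparse signal, with $m/n\to\alpha$ and $k/n\to\beta$, they can move it arbitrarily close to the limit $\alpha=\beta$. For every $\alpha>\beta$ there are signals, with dynamic range independent of $n$, that \emph{every} swap descent recovers from \emph{every} starting point, stably in noise. We prove that the least such dynamic range $D^*$ is doubly exponential, and we find the sharp constant:
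\[
D^*(\alpha,\beta)=\exp\exp\left(\frac{(4+o(1))H(\beta)}{\alpha-\beta}\right)\qquad\text{as }\alpha\downarrow\beta,
\]
where $H$ is the binary entropy. Below this range every signal has spurious local minima, and these resist the exchange of any $o(n)$ columns at once. For magnitudes $|\mathcal N(0,1)|^\lambda$, a family containing the binary and Gaussian signals, the transition is at $\alpha=\beta+(4+o(1))H(\beta)/\log\lambda$ as $\lambda\to\infty$.

\bigskip\noindent{\bf Index Terms: Sparse regression; $\ell_0$ descent; Local minima; Dynamic range; Computational gap.}

\section{Introduction}

Exhaustive $\ell_0$ decoding recovers a fixed $k$-sparse vector from $k+1$ noiseless Gaussian measurements. When $k$ is proportional to $n$, the standard fast methods need a number of measurements larger by a constant factor. This difference is the \emph{computational gap} (C-gap).

Stojnic \cite{Sto} examined the gap for \emph{descending} $\ell_0$ ($d\ell_0$) algorithms, which keep $k$ columns and exchange them so as to lower the residual. Using random duality theory, he predicted a phase transition (dPT) beyond which any such algorithm succeeds. Its location depends strongly on the signal. At $\alpha=0.59$ he finds $\beta\approx0.244$ for binary entries and $\beta\approx0.4$ for Gaussian ones. Noiseless $\ell_1$ minimization has no such dependence, since its success is determined by the support and the signs. Two questions arise.
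\begin{itemize}
\item Can the magnitudes alone close the C-gap, with the matrix unchanged and the decoder unaware of them?
\item If so, how unequal do they have to be?
\end{itemize}
We answer the first affirmatively and settle the second with a sharp constant. The proofs do not rely on random duality.

\section{Sparse regression -- descent setup}

We observe $y=A\bx+\sigma v$, where $\sigma\ge0$ and $A\in\mR^{m\times n}$, $v\in\mR^m$ have independent $\mathcal N(0,1/m)$ entries. This is the model of \cite{Sto} divided by $\sqrt m$. Throughout,
\[
\frac mn\to\alpha,\qquad \frac kn\to\beta,\qquad 0<\beta<\alpha<1,\qquad \eps\triangleq\alpha-\beta,\qquad d\triangleq m-k .
\]
``Whp'' means with probability tending to one as $n\to\infty$, with $\alpha$ and $\beta$ fixed. The signal is deterministic and has exactly $k$ nonzero entries. For the analysis we label them so that $|\bx_1|\ge\dots\ge|\bx_k|>0$. Its \emph{dynamic range} is $|\bx_1|/|\bx_k|$. An \emph{octave} is an interval $[t,2t]$ with $t>0$, and
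\[
j\triangleq\max_{t>0}\#\{i:\ t\le|\bx_i|\le2t\}
\]
is the population of the most crowded octave.

For $S\subset[n]$ with $|S|=k$, let $x^S$ be the least squares fit supported on $S$, and put
\[
E(S)\triangleq\|y-Ax^S\|^2 .
\]
The $\ell_0$ maximum-likelihood decoder minimizes $E$. A \emph{swap} replaces one index of $S$ by an index outside $S$, and $S$ is a \emph{local minimum} if no swap lowers $E$. A \emph{descent} starts anywhere and makes improving swaps, chosen by any rule, until it reaches a local minimum. We call an instance with $\sigma=0$ \emph{trap-free} if $[k]$ is its only local minimum, that is, if every descent returns $\bx$.

\subsection{Relation to the predicted descending transition}

We take the meaning of the dPT from \cite{Sto}, namely the success of any descent. There the transition is located through the shape of an overlap-constrained objective, whereas we study the local minima directly. We also work with the decoder as first defined in \cite{Sto}, without the constraint $\|x\|=1$ that is added there for the numerical evaluations and experiments.

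\subsection{Position within prior work}

\step{(i) Landscapes for arbitrary magnitudes:} Gamarnik and Zadik \cite{GZ} excluded spurious local minima for $m\ge Ck\log n$. Chen, Sheehan and Zadik \cite{CSZ} proved, for binary signals and $k=o(n)$, that low-temperature Metropolis chains succeed once $m\ge Ck\log(n/k)$. This line of work also gives obstructions at sublinear sparsity when the constant is small. In the proportional regime, Cartis and Thompson \cite{CT} found a region of small $k/m$ where iterative hard thresholding has a single fixed point. None of these guarantees comes near $m=k$. We borrow from \cite{CT} the idea of comparing the correlations of missed columns with the coefficients of false ones.

\step{(ii) Decaying magnitudes:} It is well known that decay helps greedy and Bayesian methods. Wipf and Rao \cite{WR} showed that sparse Bayesian learning has no spurious minima if all consecutive magnitudes are separated by sufficiently large, matrix-dependent factors. Fletcher, Rangan and Goyal \cite{FRG} analyzed a sequential detector with a known power ranking. The closest quantitative result we know is due to Wen, Zhang and Yu \cite{WZY}. They control $\|\bx_M\|_1/\|\bx_M\|$ over all subsets $M$, as we do in (\ref{eq:l1}). In our notation, they prove that orthogonal matching pursuit succeeds with $(\sqrt k+O(\sqrt{j\log n}))^2$ measurements. In the proportional regime this calls for a dynamic range growing like a power of $n$, and it concerns one algorithm with one starting point.

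\step{(iii) Designed matrices:} Spatial coupling reaches $\alpha=\beta$ by changing $A$ and giving the decoder the signal's distribution \cite{KMSSZ,DJM}. Power allocation plays a similar role for sparse superposition codes \cite{JB}.

\subsection{Our contributions}

\begin{itemize}
\item For every $\alpha>\beta$, we show that all descents succeed if $j/n$ is below a positive constant of order $\eps^6e^{-4H(\beta)/\eps}$ (Theorem \ref{thm:free}). This includes $m<2k$, where no restricted isometry property of order $2k$ can hold.
\item We construct wrong sparse vectors that fit the data exponentially well and have no small nonzero entry (Theorem \ref{thm:fit}). From them we build traps for any signal with one crowded octave (Theorem \ref{thm:trap}).
\item The two exponents match. This determines the dynamic range needed to close the C-gap (Corollary \ref{cor:D}) and the dPT for powers of Gaussian signals (Corollary \ref{cor:pow}).
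\item Random column gains remove the traps for any fixed signal (Corollary \ref{cor:gain}).
\end{itemize}
The constant $4$ has a simple origin. The best wrong supports leave a relative residual $\eta\approx e^{-H(\beta)/\eps}$. A missed column then has correlation about $\eta^2/\sqrt j$ with the residual, so inserting it gains about $\eta^4/j$. Deleting a false column can cost about $1/n$. The two balance at $j/n\approx\eta^4$.

\subsection{Technical preliminaries}

Logarithms are natural unless marked. We write $H=H(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)$ and
\[
H_u\triangleq(1-u)\,H\!\left(\frac{\beta-u}{1-u}\right),\qquad 0\le u<\beta .
\]
There are $e^{(H_u+o(1))n}$ supports containing $\lfloor un\rfloor$ prescribed indices. The columns of $A$ are $a_i$, and $\Pi_S$ projects onto the orthogonal complement of the columns indexed by $S$.

Besides Gaussian concentration of Lipschitz functions, we use three standard facts. Here $\Gamma$ is an $a\times b$ standard Gaussian matrix, $a\ge b$, and $t>0$.
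\begin{enumerate}
\item[(F1)] With probability at least $1-2e^{-t^2/2}$, all singular values of $\Gamma$ are within $\sqrt b+t$ of $\sqrt a$ \cite[Theorem II.13]{DS}.
\item[(F2)] If $b\ge2$, then $\mP(s_{\min}(\Gamma)\le t\sqrt a)\le\left(\frac{eat}{a-b+1}\right)^{a-b+1}$ \cite[Proposition A.3]{HMT}.
\item[(F3)] $\mP(\chi_a^2\le t^2a)\le(\sqrt e\,t)^a$, by the Chernoff bound.
\end{enumerate}
Whp $\|A\|\le2+\beta^{-1/2}$, $\|v\|^2\le2$, and $\|a_i\|^2\le2$ for all $i$. We use these bounds freely.

For a support $S$, write $x=x^S$, $r=y-Ax$ and $w=A^Tr$, so that $w_S=0$. For $l\in S$ and $i\notin S$, expanding $\|r+x_la_l-w_ia_i/4\|^2$ gives
\begin{equation}\label{eq:swap}
E(S\setminus\{l\}\cup\{i\})\le E(S)-\tfrac14w_i^2+4x_l^2 .
\end{equation}
Finally, split any $M\subset[k]$ into consecutive blocks of $j$ indices. No octave holds $j+1$ entries, so each block has at most half the $\ell_1$ norm of the preceding one. Applying Cauchy--Schwarz to the first block,
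\begin{equation}\label{eq:l1}
\|\bx_M\|_1\le2\sqrt j\,\|\bx_M\| .
\end{equation}

\section{Absence of traps for well spread signals}

\begin{theorem}\label{thm:free}
There is an absolute constant $c>0$ with the following property. Let $0<\beta<\alpha<1$, set $\eta_0=\frac\eps3e^{-H/\eps}$, and assume
\begin{equation}\label{eq:spread}
j\le c\,\eps^6e^{-4H/\eps}\,n .
\end{equation}
Then whp, simultaneously for all $S$ of size $k$:
\begin{enumerate}
\item[(a)] $\|x^S-\bx\|\le\sqrt{E(S)}/\eta_0$;
\item[(b)] if $E(S)>16\sigma^2$, some swap multiplies $E$ by at most $1-\frac1{2k}$.
\end{enumerate}
In particular, every descent ends within $4\sigma/\eta_0$ of $\bx$, and for $\sigma=0$ the instance is trap-free.
\end{theorem}

\begin{proof}
Part (a) is a familiar union bound (compare \cite{WV}) and does not need (\ref{eq:spread}). We have $r=[A\ v](\bx-x,\sigma)$. The vector $(\bx-x,\sigma)$ lies in a deterministic subspace of dimension $k+1$, containing $(\bx,\sigma)$ and the coordinate vectors of $S$. By (F2), the probability that $[A\ v]$ has a singular value below $\eta_0$ on one of these subspaces is at most
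\[
\binom nk\left(\frac{em\eta_0}{d}\right)^d=\left(\frac{e\alpha}3\right)^{\eps n}e^{o(n)}\to0 .
\]

For (b), assume $\|r\|>4\sigma$. Put $M=[k]\setminus S$, $F=S\setminus[k]$ and $f=|M|=|F|$. Since $E([k])\le2\sigma^2$, we have $f\ge1$. Let $f_0=c_0\eps^2n$, with a small absolute constant $c_0$ fixed below. We choose $c$ so that (\ref{eq:spread}) reads $j\le\eta_0^4f_0/512$.

\step{(i) Handling $f>f_0$:} We have $\|r\|^2=\langle r,y\rangle=\langle w_M,\bx_M\rangle+\sigma\langle r,v\rangle$, and the last term is at most $\|r\|^2/2$. By (a), both $\|\bx_M\|$ and $\|x_F\|$ are at most $\|r\|/\eta_0$. Using (\ref{eq:l1}), we find $i\in M$ and $l\in F$ with
\[
|w_i|\ge\frac{\eta_0\|r\|}{4\sqrt j},\qquad x_l^2\le\frac{\|r\|^2}{\eta_0^2f}.
\]
By (\ref{eq:swap}), swapping them lowers $E$ by at least $\big(\frac{\eta_0^2}{64j}-\frac4{\eta_0^2f}\big)E(S)\ge\frac{4}{\eta_0^2f}E(S)\ge E(S)/k$.

\step{(ii) Handling $1\le f\le f_0$:} The projection $\Pi=\Pi_{S\cap[k]}$ has rank $a=d+f$ and is independent of $X=[A_M\ A_F\ v]$. Put $G=\frac maX^T\Pi X$. There are at most $ne^{4\sqrt{c_0}\eps n}$ supports with $f\le f_0$. For small $c_0$, (F1) therefore gives $\|G-\Id\|\le0.1$ for all of them whp.

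Let $h=(\bx_M,-x_F,\sigma)$. Then $E(S)=\frac amh^TGh$ and $(Gh)_F=0$. It follows that $\|x_F\|\le0.1\|h\|$ and $\sigma^2\le\frac{1.1}{16}\|h\|^2$. Hence $\|\bx_M\|\ge0.95\|h\|$ and $\|(Gh)_M\|\ge0.85\|h\|$. Choose $i\in M$ and $l\in F$ with
\[
(Gh)_i^2\ge0.72\|h\|^2/f,\qquad x_l^2\le0.01\|h\|^2/f .
\]
Delete $l$, insert $i$ with coefficient $(Gh)_i$, and refit on $S\cap[k]$. This replaces $h$ by $h+x_le_l-(Gh)_ie_i$, which lowers $h^TGh$ by at least
\[
0.9(Gh)_i^2-1.1x_l^2\ge\frac{0.63\|h\|^2}{f}\ge\frac{h^TGh}{2f}. \qedhere
\]
\end{proof}

\noindent\textbf{Remark:} By (b), taking the best swap at each step brings $E$ from its initial value $E_0$ down to $\max(16\sigma^2,\theta E_0)$ within $\lceil2k\log(1/\theta)\rceil$ steps, for any $\theta\in(0,1)$.

\section{Construction of traps}

\subsection{Nearly exact fits without small entries}

The first ingredient is a wrong sparse vector whose residual is almost as small as the first moment permits. Different fits of the same data are positively correlated, which spoils a direct second moment computation. We remove this correlation by centering the fits at a pseudoinverse solution. Centering by conditioning is in the spirit of \cite{DiS}, and the use of concentration to boost a weak second moment bound goes back to Frieze \cite{Fr}.

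\begin{theorem}\label{thm:fit}
Fix $0\le u<\beta<1$ and $0<\gamma<H_u$. For every sufficiently small $\rho>0$ there are $K,\eps_0>0$ such that the following holds for $0<\eps<\eps_0$. Let $I\subset P\subset[n]$, $x^\circ\in\mR^P$ and $k'$ be deterministic, with
\[
|I|=\lfloor un\rfloor,\qquad|P|\ge(1-\rho)n,\qquad\|x^\circ_{P\setminus I}\|\le2/\sqrt\rho,\qquad k\le k'\le m .
\]
Let $g\sim\mathcal N(0,\Id/m)$ be independent of $A_P$. Then whp there is $z\in\mR^P$, whose support $U$ contains $I$ and has size $k'$, such that
\begin{enumerate}
\item[(a)] $|z_i|\ge n^{-1/2}$ for all $i\in U$;
\item[(b)] $\|A_Px^\circ+g-A_Pz\|\le e^{-(H_u-\gamma)/\eps}$;
\item[(c)] $\|(z-x^\circ)_T\|^2\le K^2\frac{|T|}n\log\frac{2n}{|T|}$ for all nonempty $T\subset P$.
\end{enumerate}
\end{theorem}

\begin{proof}
We choose $\rho$, then an auxiliary $\tau>0$, then $\eps_0$, each small in terms of what precedes it. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $\beta$ and $u$.

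\step{(i) Centering:} Let $\xi=A_P^T(A_PA_P^T)^{-1}g$, so that $A_P\xi=g$. Since $|P|-m\ge(1-\beta)n/2$, (F1) gives $\|\xi\|\le C$ whp. The direction of $\xi$ is uniform, so whp also $\sum_i\exp(n\xi_i^2/C)\le2n$. We condition on such a $\xi$.

By rotational invariance, the row space of $A_P$ is then $\mR\xi\oplus V$, where $V$ is a uniformly random $(m-1)$-dimensional subspace of $\xi^\perp$. We realize $V$ as the span of the rows of an $(m-1)\times|P|$ standard Gaussian matrix $B$, independent of $\xi$, after projecting them onto $\xi^\perp$. By (F1), $\|B\|\le C\sqrt n$ and the $m-1$ singular values of the projected matrix exceed $\sqrt n/C$ whp. Consequently
\begin{equation}\label{eq:AB}
\|A_P\zeta\|\le C\left(\frac{\|B\zeta\|}{\sqrt n}+\frac{|\langle\zeta,\xi\rangle|}{\|\xi\|}\right)\qquad\text{for all }\zeta\in\mR^P .
\end{equation}

\step{(ii) A random candidate:} Put $\Lambda=(2/\sqrt\rho+C)/\tau^2$ and $b=\sqrt n\,(x^\circ+\xi)/\Lambda$, so that $\|b_{P\setminus I}\|\le\tau^2\sqrt n$. Set
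\[
I^+=I\cup\{i:|b_i|>\tau\},\qquad L=P\setminus I^+,\qquad p=\frac{k'-|I^+|}{|L|}.
\]
Then $|I^+\setminus I|\le\tau^2n$, and $p$ is close to $\frac{\beta-u}{1-u}\in(0,1)$. Define $Z\in\mR^P$ with independent coordinates as follows.
\begin{itemize}
\item For $i\in I^+$, $Z_i-b_i$ is a standard normal conditioned to lie at distance at least $\tau$ from both $b_i$ and $-b_i$.
\item For $i\in L$, $Z_i=0$ with probability $1-p$. Otherwise $|Z_i|$ is distributed as $|\mathcal N(0,1)|$ conditioned to be at least $\tau$. Its sign is independent, with a bias of size $O(\tau)$ chosen so that $\mE Z_i=b_i$.
\end{itemize}
The support $U$ of $Z$ contains $I^+$, and $|Z_i|\ge\tau$ on $U$. The vector $\zeta=Z-b$ has centered, uniformly sub-Gaussian coordinates. Their variances are $1+O(\tau)$ on $I^+$ and $p+O(\tau)$ on $L$. The vector $Y=\zeta+b_L$ is supported on $U$. Given $U$, its density is at most $e^{C\tau n}$ times the standard Gaussian density on $\mR^U$.

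Let $\cT$ be the set of outcomes with $|U|=k'$ that satisfy
\[
\big|\|\zeta\|^2-k'\big|\le C\tau k',\qquad\sum_ie^{\zeta_i^2/8}\le2n,\qquad|\langle\zeta,\xi\rangle|\le n^{1/3}\|\xi\|,\qquad\#\{i\in U:|Y_i|\le\tfrac\rho8\}\le\tfrac{\rho n}2 .
\]
The event $|U|=k'$ has probability of order $n^{-1/2}$. By Chebyshev's inequality, each of the four conditions fails with probability $o(n^{-1/2})$. Hence $\mP(\cT)\ge n^{-1/2}/C$.

\step{(iii) Angles between candidates:} Let $\zeta'$ be an independent copy of $\zeta$, let $\vartheta$ be the angle between them, and set $\eta_1=e^{-(H_u-\gamma/2)/\eps}$. We claim that for large $n$
\begin{equation}\label{eq:angle}
\mP(\zeta,\zeta'\in\cT,\ \sin\vartheta\le s)\le2s^m\qquad\text{for all }s\in[\eta_1,1].
\end{equation}
Write $q=\sqrt{1-s^2}$. The inner product $\langle\zeta,\zeta'\rangle$ is a sum of independent, centered, uniformly sub-exponential terms. Its variance is
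\[
k'-p(1-p)|L|+O(\tau n)\le(1-2c_1)k',\qquad c_1=c_1(\beta,u)>0 .
\]
The event in (\ref{eq:angle}) implies $|\langle\zeta,\zeta'\rangle|\ge(1-C\tau)qk'$. Suppose first that $q\le q_0$, for a small $q_0=q_0(\beta,u)$. The Chernoff bound with parameter $q$ bounds the probability by
\[
2\exp\Big(-(1-C\tau)q^2k'+\tfrac12(1-2c_1)q^2k'+Cq^3n\Big)\le2e^{-(1+c_1)q^2k'/2}\le2(1-q^2)^{m/2},
\]
where the last step uses $m/k'\le1+O(\eps)$.

Now let $q>q_0$. On the event in (\ref{eq:angle}), $\|\zeta'-\lambda\zeta\|\le s\|\zeta'\|$ for some $\lambda$ with $q_0/2\le|\lambda|\le2$. Condition on $\zeta\in\cT$ and on the support $U'$ of the second candidate, with $|U'|=k'$. Let $\mathcal V\subset\mR^{U'}$ be a plane through the origin containing the restrictions of $\zeta$ and $b_L$ to $U'$. Then
\begin{equation}\label{eq:dist}
\operatorname{dist}(Y',\mathcal V)^2\le s^2\|\zeta'\|^2-\|(\zeta'-\lambda\zeta)_{U\setminus U'}\|^2 .
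\end{equation}
A uniform unit vector in $\mR^{k'}$ lies within distance $t\le1$ of such a plane with probability exactly $t^{k'-2}$. On $\cT$ we have $\|\zeta'\|\le(1+C\tau)\|Y'\|$. The density bound for $Y'$ thus yields
\begin{equation}\label{eq:cap}
\mP\big(\zeta'\in\cT,\ \operatorname{dist}(Y',\mathcal V)\le t\|\zeta'\|\ \big|\ \zeta,U'\big)\le e^{C\tau n}t^{k'-2}\qquad(t\ge0).
\end{equation}

Suppose $|U\setminus U'|\ge\rho n$. The last condition in $\cT$ gives $\|Y_{U\setminus U'}\|^2\ge\rho^3n/128$. On $U\setminus U'$ we have $\zeta'=-b$ and $\zeta=Y-b$, while $\|b_L\|\le\tau^2\sqrt n$. So the term subtracted in (\ref{eq:dist}) is at least $c_2\|\zeta'\|^2$, where $c_2\in(0,1)$ does not depend on $\tau$ or $\eps$. The event is therefore empty unless $s^2\ge c_2$. In that case (\ref{eq:cap}) bounds its conditional probability by
\[
e^{C\tau n}(s^2-c_2)^{(k'-2)/2}\le e^{C\tau n}(1-c_2)^{(k'-2)/2}\,c_2^{-(d+2)/2}\,s^m\le s^m .
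\]

Suppose instead $|U\setminus U'|<\rho n$. Given its size, $U'\cap L$ is a uniform subset of $L$. This case therefore has probability at most
\[
\Big(\sum_{i\le\rho n}\tbinom ni\Big)^2\Big/\binom{|L|}{p|L|}\le e^{-(H_u-\gamma/8)n}.
\]
By (\ref{eq:cap}), it contributes at most $e^{-(H_u-\gamma/4)n}s^{k'-2}\le e^{-(H_u-\gamma/4)n}\eta_1^{-(d+2)}s^m\le s^m$. This proves (\ref{eq:angle}).

\step{(iv) Second moment:} From now on $\zeta$ and $\zeta'$ are conditioned on $\cT$, so that $\mP(\sin\vartheta\le s)\le Cns^m$ for $s\ge\eta_1$. Let $\phi$ be the density of $\mathcal N(0,\eta_1^2\Id)$ with respect to $\mathcal N(0,\Id)$ on $\mR^{m-1}$. With $\hat\zeta=\zeta/\|\zeta\|$, set
\[
X(B)=\mE_\zeta\Big[\phi(B\hat\zeta)\,\mathbf 1\{\|B\hat\zeta\|\le2\eta_1\sqrt m\}\Big].
\]
Markov's inequality gives $\mE X\ge3/4$. Dropping the indicators and integrating over each row of $B$,
\[
\mE X^2\le\mE\big(1-(1-\eta_1^2)^2\cos^2\vartheta\big)^{-\frac{m-1}2}\le\mE\max(\sin\vartheta,\eta_1)^{-m}\le1+Cnm\log\frac1{\eta_1}.
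\]
By Cauchy--Schwarz, $\Phi(B)=\inf_{\zeta\in\cT}\|B\hat\zeta\|$ is at most $2\eta_1\sqrt m$ with probability at least $n^{-3}$ for large $n$. Since $\Phi$ is $1$-Lipschitz, concentration gives $\Phi(B)<3\eta_1\sqrt m$ whp.

Take $\zeta\in\cT$ attaining this bound and put
\[
z=\Lambda Z/\sqrt n=x^\circ+\xi+\Lambda\zeta/\sqrt n .
\]
Then (a) holds because $\Lambda\tau\ge1$. By (\ref{eq:AB}), the residual in (b) is at most $C\Lambda(\eta_1+n^{-1/6})$. This proves (b) for small $\eps$, since $\Lambda$ does not depend on $\eps$. The exponential moment bounds on $\xi$ and $\zeta$ give $\sum_i\exp(n(z_i-x_i^\circ)^2/K^2)\le2n$ for $K=C\Lambda$, and (c) follows from Jensen's inequality.
\end{proof}

\subsection{From fits to local minima}

Least squares refitting may make some entries of $z$ small, and those columns would be cheap to delete. We avoid this by starting from a fit with slightly \emph{more} than $k$ entries. Every nearby support of size $k$ must then leave out a useful column. Optimality against inserting that column forces all retained coefficients to be large.

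\begin{theorem}\label{thm:trap}
Fix $0\le u_0<\beta<1$ and $0<\delta<H_{u_0}$. For every sufficiently small $\eps>0$ there is $c>0$ such that the following holds. Assume that for some $i_0\le u_0n$,
\[
|\bx_{i_0+j_0}|\ge\tfrac12|\bx_{i_0+1}|,\qquad\text{where}\quad j_0=\big\lceil ne^{-(4H_{u_0}-\delta)/\eps}\big\rceil .
\]
Then for any $\sigma\ge0$, whp there is a support $S$ of size $k$ such that
\[
E(S')\ge E(S)\ \text{ whenever }|S'|=k,\ |S'\setminus S|\le cn,\qquad\text{and}\qquad\|x^S-\bx\|\ge c\sqrt n\,|\bx_{i_0+1}| .
\]
\end{theorem}

\begin{proof}
Let $\gamma=\delta/600$ and choose $u\in(u_0,\beta)$ with $H_u\ge H_{u_0}-\gamma$. Take $\rho<\min(u-u_0,\beta-u)$ as in Theorem \ref{thm:fit}. Set
\[
\eta=e^{-(H_u-\gamma)/\eps},\qquad\kappa=e^{-5\gamma/\eps},\qquad\text{so that}\qquad\eta\le\kappa^{100},\qquad j_0\ge\kappa^{-100}\eta^4n .
\]
Here $C$ denotes constants independent of $\eps$ and $n$. Any factor $C\eps^{-C}$ is below $\kappa^{-1/2}$ for small $\eps$, and we absorb such factors without comment.

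\step{(i) Choosing the missed block:} Let $n_1=\lfloor\rho n\rfloor\ge j_0$. If $|\bx_{i_0+n_1}|\le\eta^4|\bx_{i_0+1}|$ (the steep case), put $i_1=i_0$. Otherwise (the flat case), the entries $i_0+1,\dots,i_0+n_1$ occupy at most $C/\eps$ octaves. One of these octaves contains at least $\eps n/C\ge j_0$ of them, and we let $i_1+1$ be the first such index.

In both cases put
\[
M=\{i_1+1,\dots,i_1+n_1\}\subset[k],\qquad P=[n]\setminus M,
\]
and let $I$ consist of the first $\lfloor un\rfloor$ indices of $P$. Rescale $(\bx,\sigma)$ so that $\|\bx_M\|^2+\sigma^2=1$, and write $\mu=|\bx_{i_1+1}|\ge\eta^4|\bx_{i_0+1}|$. The first $j_0$ entries of $M$ have magnitude at least $\mu/2$, and all of $P\setminus I$ comes after $M$. Hence
\begin{equation}\label{eq:mu}
\|\bx_{P\setminus I}\|\le2/\sqrt\rho,\qquad\mu\sqrt n\le2\kappa^{50}\eta^{-2},\qquad\mu\sqrt n\,\|\bx_{P\setminus I}\|\le\kappa^{-1}.
\end{equation}
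For the last bound, use $\|\bx_{P\setminus I}\|\le\eta^4\mu\sqrt n$ in the steep case and $\mu^2n\le C/\eps$ in the flat case.

Let $g=A_M\bx_M+\sigma v$ and $\tilde A=A_M-g\bx_M^T$. Then $A_P$, $g$ and $\tilde A$ are independent, $g\sim\mathcal N(0,\Id/m)$, and the rows of $\tilde A$ are iid $\mathcal N(0,(\Id-\bx_M\bx_M^T)/m)$. Define
\[
J=\lfloor\kappa^{-90}\eta^4n\rfloor\ \le\ t=\lceil\kappa^{-10}\eta^2n\rceil\ \le\ R=\lfloor\kappa^{-20}\eta^2n\rfloor .
\]
Apply Theorem \ref{thm:fit} with $x^\circ=\bx_P$ and $k'=k+t$. It gives $z$ and $U$, which we choose as functions of $(A_P,g)$, with $\|y-Az\|\le\eta$. Consider the family
\[
\cF=\{S:\ |S|=k,\ \ |S\cap M|\le J,\ \ |(S\cap P)\setminus U|\le R\}.
\]
Each $S\in\cF$ has $|S\triangle U|\le5R$, so $\log|\cF|\le\kappa^{-21}\eta^2n$. We will show that the minimizer of $E$ over $\cF$ uses at most half of each of the two allowances $J$ and $R$.

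\step{(ii) Uniform estimates on $\cF$:} For $S\in\cF$ write $N=S\cap M$, $S_0=S\cap P$, $W=U\cup S_0$ and $r_0=\Pi_{S_0}y$. We claim that whp, for all $S\in\cF$,
\begin{equation}\label{eq:unif}
s_{\min}(A_W)\ge\kappa,\qquad s_{\min}(\Pi_WA_N)\ge\sqrt\eps/4,\qquad\|\tilde A_N^Tr_0\|\le\kappa^{-11}\eta\|r_0\| .
\end{equation}
The last two bounds are vacuous if $N$ is empty.

For the first bound, fix a deterministic $W$ with $I\subset W\subset P$ and $k\le|W|\le k+2R$. Let $d'=m-|W|\ge(1-\gamma)\eps n$. The vector $y-A_W\bx_W$ is independent of $A_W$ and has iid Gaussian entries of variance at least $1/m$. By (F2) and (F3),
\[
\mP\big(s_{\min}(A_W)\le\kappa,\ \|\Pi_Wy\|\le\eta\big)\le(C\kappa\eta/\eps^2)^{d'} .
\]
There are at most $e^{(H_u+\gamma)n}$ such sets, and for small $\eps$
\[
H_u+\gamma-(1-\gamma)(H_u+4\gamma)+\eps\log(C/\eps^2)<0 .
\]
So whp no such $W$ has both properties. Every $W\supset U$ has $\|\Pi_Wy\|\le\eta$, and the first bound follows.

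For the other two, condition on $(A_P,g)$. This fixes $\cF$ and every $r_0$. By (\ref{eq:mu}), $\|\bx_N\|^2\le\mu^2J\le1/2$. Thus $\tilde A_N=\Gamma\Sigma^{1/2}/\sqrt m$, with $\Gamma$ standard Gaussian and $\frac12\Id\preceq\Sigma\preceq\Id$. The orthogonal complement of $A_W$ and $g$ has dimension at least $\eps n/2$, and the projections of $A_N$ and $\tilde A_N$ onto it agree. By (F1), the second bound fails with probability at most $2e^{-\eps n/200}$. Also, $\|\Gamma^Tr_0\|\le(\sqrt J+2\kappa^{-21/2}\eta\sqrt n)\|r_0\|$ except with probability $\exp(-2\kappa^{-21}\eta^2n)$, which gives the third bound. A union bound over $\cF$ proves (\ref{eq:unif}).

If $\|A_Wb+A_Nb'\|=1$, then (\ref{eq:unif}) gives $\|b'\|\le4/\sqrt\eps$ and $\|b\|\le(1+C\|b'\|)/\kappa$. Therefore
\begin{equation}\label{eq:cond}
s_{\min}(A_{U\cup S})\ge\kappa^2\qquad\text{for all }S\in\cF .
\end{equation}

\step{(iii) The minimizer has no small coefficient:} Let $S$ minimize $E$ over $\cF$, with fit $x$, residual $r$ and $w=A^Tr$. Theorem \ref{thm:fit}(c) and (\ref{eq:mu}) give $\|z_{U\setminus I}\|\le C$, while $|U\setminus I|\ge n/C$. So the $t$ smallest nonzero entries of $z$ have norm at most $C\sqrt{t/n}$. Deleting them leaves a support in $\cF$, whence $\|r\|\le C\kappa^{-5}\eta$. Put $T=U\setminus S$. By (\ref{eq:cond}) and Theorem \ref{thm:fit}(a),
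\begin{equation}\label{eq:close}
\sqrt{|T|/n}\le\|x-z\|\le\kappa^{-2}(\|r\|+\eta)\le\kappa^{-8}\eta .
\end{equation}
Since $|T|=t+|S\setminus U|$, we obtain $|T|\ge t$ and $|S_0\setminus U|\le R/2$.

The vector $A_{U\cup S}^Tr=A_{U\cup S}^TA(z-x)+A_{U\cup S}^T(y-Az)$ vanishes on $S$. Using (\ref{eq:cond}), (\ref{eq:close}) and $|T|\ge t$, we get
\[
\|w_T\|\ge\kappa^4\sqrt{|T|/n}-C\eta\ge\tfrac12\kappa^4\sqrt{|T|/n}.
\]
Hence some $i\in T$ has $|w_i|\ge\kappa^4/(2\sqrt n)$. Swapping any $l\in S$ for this $i$ stays within $\cF$, so it cannot lower $E$. By (\ref{eq:swap}),
\begin{equation}\label{eq:gap}
|x_l|\ge\kappa^5/\sqrt n\qquad\text{for all }l\in S .
\end{equation}

\step{(iv) The minimizer nearly avoids $M$:} Since $z_N=0$, (\ref{eq:close}) gives $\|r_0\|\le\|r\|+C\|x_N\|\le\kappa^{-9}\eta$. By (\ref{eq:close}) and Theorem \ref{thm:fit}(c),
\[
\|\bx_T\|\le\|z_T\|+\|(z-\bx)_T\|\le\kappa^{-9}\eta .
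\]
Now $g=y-A_P\bx_P$, the vector $r_0$ is orthogonal to the columns in $S_0$, and $P\setminus S\subset T\cup(P\setminus I)$. Therefore
\[
|\langle g,r_0\rangle|\le\|r_0\|^2+C\|r_0\|\big(\|\bx_T\|+\|\bx_{P\setminus I}\|\big)\le\kappa^{-19}\eta^2+\kappa^{-10}\eta\|\bx_{P\setminus I}\| .
\]
Together with (\ref{eq:mu}), this gives $\mu\sqrt n\,|\langle g,r_0\rangle|\le2\kappa^{31}+\kappa^{-11}\eta\le\kappa^{30}$. The normal equations for $x_N$ read
\[
A_N^T\Pi_{S_0}A_N\,x_N=A_N^Tr_0=\langle g,r_0\rangle\,\bx_N+\tilde A_N^Tr_0 .
\]
Since $S_0\subset W$, (\ref{eq:unif}) shows that the matrix on the left has all eigenvalues at least $\eps/16$. Taking norms and using (\ref{eq:unif}) and (\ref{eq:gap}),
\[
\frac{\eps\kappa^5}{16}\sqrt{|N|/n}\le\kappa^{30}\sqrt{|N|/n}+\kappa^{-20}\eta^2 .
\]
It follows that $|N|\le\kappa^{-52}\eta^4n\le J/2$.

We have shown $|S\cap M|\le J/2$ and $|S_0\setminus U|\le R/2$. Every $S'$ of size $k$ with $|S'\setminus S|\le J/2$ therefore lies in $\cF$ and satisfies $E(S')\ge E(S)$. Finally, $S$ misses at least $j_0-J\ge j_0/2$ entries of magnitude at least $\mu/2$. Hence $\|x-\bx\|^2\ge j_0\eta^8\bx_{i_0+1}^2/8$, which completes the proof.
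\end{proof}

\section{Algorithmic implications}

\subsection{The dynamic range that closes the gap}

Let $D^*(\alpha,\beta)$ be the infimum of those $D$ for which some sequence of signals with dynamic range at most $D$ is trap-free whp.

\begin{corollary}\label{cor:D}
For all $0<\beta<\alpha<1$ we have $\log D^*(\alpha,\beta)\le C\eps^{-6}e^{4H/\eps}$, with $C$ an absolute constant. Moreover, for every $\beta\in(0,1)$,
\[
\lim_{\alpha\downarrow\beta}\ (\alpha-\beta)\log\log D^*(\alpha,\beta)=4H(\beta).
\]
The same holds if a descent may exchange up to $s_n$ columns per step, for any $1\le s_n=o(n)$.
\end{corollary}

\begin{proof}
The geometric signal $\bx_i\propto D^{-(i-1)/(k-1)}$, $i\le k$, has $j\le1+k/\log_2D$. Theorem \ref{thm:free} gives the upper bound.

For the lower bound, fix a small $\delta>0$ and choose $u_0>0$ with $4H_{u_0}\ge4H-\delta$. Let $\log\log D=(4H-3\delta)/\eps$. For any signal with dynamic range at most $D$, the first $\lfloor u_0n\rfloor$ entries occupy at most $1+\log_2D$ octaves. For small $\eps$, one of these contains at least $ne^{-(4H-2\delta)/\eps}\ge ne^{-(4H_{u_0}-\delta)/\eps}$ entries. Theorem \ref{thm:trap} then gives a trap whp, so $D^*\ge D$.

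Larger exchanges cannot create local minima, and the traps of Theorem \ref{thm:trap} resist $cn$ simultaneous swaps. This gives the last assertion.
\end{proof}

\noindent\textbf{Remark:} The double exponential is not visible in the coarse shape of the support overlap curve. Take $\sigma=0$, let $\Psi(f)=\min\{E(S):|S\setminus[k]|=f\}$, and let $e_f$ be the sum of squares of the $f$ smallest nonzero entries. Theorem \ref{thm:free}(a) gives $\eta_0^2e_f\le\Psi(f)\le\|A\|^2e_f$, and $e_{f-j}\le e_f/4$. So $\Psi(f')<\Psi(f)$ whenever $f-f'\ge C_\beta\,j/\eps$. For geometric signals, any non-monotone stretch of $\Psi$ thus covers a negligible fraction of its range as soon as $\log D\gg1/\eps$. Traps persist until $\log D=e^{(4H+o(1))/\eps}$.

\subsection{Other signal types}

The next family has binary magnitudes at $\lambda=0$ and is Gaussian at $\lambda=1$, the two cases compared in \cite{Sto}.

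\begin{corollary}\label{cor:pow}
Let $\bx_i\propto\operatorname{sign}(g_i)|g_i|^\lambda$ on the support, where the $g_i$ are iid standard normals independent of $A$. Fix $\beta\in(0,1)$ and $\delta>0$. For all sufficiently large $\lambda$, the instance is
\[
\text{whp trap-free if }\ \alpha-\beta\ge\frac{4H(\beta)+\delta}{\log\lambda},\qquad\text{whp not trap-free if }\ 0<\alpha-\beta\le\frac{4H(\beta)-\delta}{\log\lambda}.
\]
\end{corollary}

\begin{proof}
An octave of $\bx$ corresponds to an interval of length $(\log2)/\lambda$ for $\log|g_i|$, which has a bounded density. By the Glivenko--Cantelli theorem, $j\le Cn/\lambda$ whp, and Theorem \ref{thm:free} gives the first assertion.

For the second we may assume $\delta$ is small. Choose $u_0>0$ with $4H_{u_0}\ge4H-\delta/3$, and $t_0$ with $\mP(|g_1|\ge t_0)<u_0$. Whp the entries with $t_0\le|g_i|\le2^{1/\lambda}t_0$ rank among the first $u_0n$ and number at least $c(t_0,\beta)n/\lambda$. Apply Theorem \ref{thm:trap} with $\delta/3$ in place of $\delta$.
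\end{proof}

The two theorems also identify all signals that can close the gap. If $j\ge Qn$ for a fixed $Q>0$, the most crowded octave begins among the first $(\beta-Q/2)n$ entries. Theorem \ref{thm:trap} then gives traps for all $\eps<\eps_0(\beta,Q)$. Together with Theorem \ref{thm:free}, this shows that the dPT approaches $\alpha=\beta$ along a family of signal types exactly when the limiting fraction $j/n$ tends to zero.

\subsection{Spreading through column gains}

If the columns may be rescaled, nothing needs to be assumed about the magnitudes.

\begin{corollary}\label{cor:gain}
Let $0<\beta<\alpha<1$ and $\log D=C\eps^{-6}e^{4H/\eps}$, with $C$ a large absolute constant. Multiply the $i$th column of $A$ by $\omega_i=D^{-V_i}$, where the $V_i$ are iid uniform on $[0,1]$ and independent of $(A,v)$. For any fixed signal with $k$ nonzero entries, whp every descent ends within $4D\sigma/\eta_0$ of that signal.
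\end{corollary}

\begin{proof}
The function $E$ is the one associated with $A$ and the signal $(\omega_i\bx_i)_i$. Each nonzero $|\omega_i\bx_i|$ falls in a given octave with probability at most $1/\log_2D$. The uniform law of large numbers over intervals, valid for independent variables, gives $j\le k/\log_2D+o(n)$ whp. Apply Theorem \ref{thm:free} and undo the scaling.
\end{proof}

\section{Conclusion}

Unequal magnitudes suffice to make every $\ell_0$ descent succeed at any $\alpha>\beta$, with an iid Gaussian matrix and no knowledge of the signal's distribution. The required dynamic range does not grow with the dimension. It does grow doubly exponentially in $1/(\alpha-\beta)$, with the exact constant $4H(\beta)$, and geometric signals attain this constant.

Three matters remain open. Our constant is sharp in the limit $\alpha\downarrow\beta$, and we do not locate the transition exactly for a given finite dynamic range. The traps obstruct a guarantee over all starting points, but a particular descent from a random start may avoid them. Finally, the constraint $\|x\|=1$ adds a multiplier to the normal equations, and our proofs do not cover that variant.

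\end{document}
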